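\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tG}{\widetilde G}
\newcommand{\tO}{\widetilde O}
\title{Nearly optimal localized inverse factorization\\ in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider inverse factors $S^{-1}\approx ZZ^*$ of ill-conditioned Hermitian
positive definite $n\times n$ matrices whose indices are attached to points in a
space of fixed dimension $d$. The matrix may be sparse with local couplings, or
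dense in a hierarchical low-rank format. We measure the localization of a factor
by its ply: each column is enclosed in a cube, and the ply is the largest number
of cubes with a common point. We give a deterministic algorithm with the
following property. If $S$ has any inverse factor of ply $s$, even one that is
only accurate within a constant factor, then the algorithm, without knowing that
factor, computes one of accuracy $\varepsilon$ and ply $\tO(s+\nu)$ in
$\tO(n(s+\nu)^2)$ exact arithmetic operations. Here $\nu$ bounds the ply of the
input and the number of points in a unit cube, and $\tO$ hides powers of the
logarithms of $n$, $1/\varepsilon$, the condition number $\kappa$, and the
diameter of the point set. For matrices assembled from local semidefinite pieces
it is enough that $S^{-1}$ has a crude hierarchical low-rank approximation.

The computed factor is in general rectangular. It can be made square if the
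assumption holds for all shifts $S+tI$, $t\geq0$, or if $S$ has finite range and
its principal submatrices satisfy a Weyl-type bound on the number of small
eigenvalues. For general matrices of finite range with $\nu=O(1)$, we show that
$\tO(n\kappa^{(d-1)/2})$ nonzero entries always suffice, and that for $d\geq2$
there are matrices for which every inverse factor needs
$\Omega(n\kappa^{(d-1)/2})$.
\end{abstract}

\section{Introduction}
Electronic structure calculations in a nonorthogonal basis lead to the
eigenproblem
\begin{equation}
 Hc=\lambda Sc,
\end{equation}
with $H$ Hermitian and the basis set overlap matrix $S$ Hermitian positive
definite. Once a matrix $Z$ with
\begin{equation}
 S^{-1}=ZZ^*
\end{equation}
is available, the density matrix is $Zf(Z^*HZ)Z^*$ for a step function $f$. This
expression is the same for all such $Z$, rectangular ones included, because
$S^{1/2}Z$ has orthonormal rows. The same factor solves linear systems with $S$
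and gives the entries of $S^{-1}$. In all these uses $Z$ should be sparse and
cheap to compute. We measure its accuracy by
\begin{equation}
 \err(Z)=\|I-S^{1/2}ZZ^*S^{1/2}\|_2,
\end{equation}
which for square $Z$ is the usual factorization error $\|I-Z^*SZ\|_2$.

If $S$ is localized and its condition number $\kappa$ is bounded, the inverse
square root and the inverse Cholesky factor decay exponentially~\cite{BBR,DMS}.
Rubensson, Artemov, Kruchinina, and Rudberg~\cite{RAKR} used the freedom in the
choice of $Z$ to obtain a divide and conquer algorithm, in which factors of
subproblems are joined by iterative refinement~\cite{Nik}. For bounded $\kappa$
they proved that the work in one such step is concentrated at the cut between the
subproblems. The method is compared with its alternatives in~\cite{ARR}.

These estimates deteriorate quickly with $\kappa$. For a matrix of finite range
the guaranteed decay length is of order $\sqrt\kappa$, which allows
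$\kappa^{d/2}$ significant entries per row in dimension $d$. Many
ill-conditioned matrices nevertheless have very sparse inverse factors, with a
few long columns and many short ones. A multilevel preconditioner such as that
of~\cite{BPX} is a crude factor of this kind. Its construction requires knowledge
of the underlying problem. We ask whether a localized inverse factor can be
found from the matrix alone, in nearly linear time, whenever one exists.

We show that it can, in fixed dimension and with localization measured by the ply
of Definition~\ref{def:ply}. Let $S$ be given in a representation of ply $\nu$,
with at most $\nu$ indices in a unit cube. Assume that
\begin{equation}\label{eq:crude}
 S^{-1}\preceq FF^*\preceq\theta S^{-1}
\end{equation}
for some matrix $F$ of ply $s$. Our algorithm is given $\theta$ but neither $F$
nor $s$. It computes a rectangular $Z$ with $\err(Z)\leq\varepsilon$ and ply
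$O((s+\nu)m^{3d+2})$ in $n(s+\nu)^2m^{O(d)}$ operations. Here
$m=O(\theta\log(\theta n\kappa D/\varepsilon))$ and $D$ is the size of the
domain. For constant $\theta$ and polylogarithmic $\nu$, one algorithm is thus
within a polylogarithmic factor of the best possible ply on every input, and high
accuracy requires hardly more ply than low accuracy. No sign structure or
underlying differential operator is assumed.

The algorithm proceeds through a sequence of length scales. At each scale it
extends the current factor by solving small problems for the error that remains.
The main point is that, after a polynomial smoothing step, this error has low
numerical rank in every cube of the next scale. The unknown factor $F$ is used
only to prove this rank bound.

In Section~\ref{sec:rep} we describe the class of input matrices. In
Section~\ref{sec:loc} we introduce a local condition on $S$ and show that it
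follows from~\eqref{eq:crude} and, for assembled matrices, from the existence of
a crude hierarchical inverse. Section~\ref{sec:alg} contains the algorithm and
the main theorem. Square factors are constructed in Section~\ref{sec:square}. In
Section~\ref{sec:range} we treat matrices of finite range and determine the worst
case dependence on $\kappa$ up to logarithms. Related work and limitations are
discussed in Section~\ref{sec:concl}.

\section{Localized representations}\label{sec:rep}
The dimension $d$ is fixed, and constants in $O(\cdot)$ depend only on $d$. Index
$i$ has a center $x_i\in[0,D)^d$, where $D\geq2$. Distances are taken in the
maximum norm and all cubes are axis-parallel. A vector, or a set of columns, is
\emph{supported in} $Q\subset\R^d$ if it vanishes at all indices with centers
outside $Q$. A matrix $X$ has \emph{range} $\rho$ if $X_{ij}=0$ whenever
$|x_i-x_j|>\rho$.

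For an integer $R\geq1$, the \emph{cells} of side $R$ are the cubes
$R(k+[0,1)^d)$, $k\in\mathbb Z^d$. If $Q$ is a half-open cube, $Q[t]$ is the
half-open cube obtained by moving each face outward by $t$. The columns of $I_Q$
are the coordinate vectors of the indices in $Q$.

We scale $S$ so that
\begin{equation}
 \kappa^{-1}I\preceq S\preceq I,
\end{equation}
with $\kappa$ known. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\langle u,v\rangle_S=u^*Sv$, and $\|X\|_S=\|S^{1/2}XS^{-1/2}\|$. The adjoint in
this inner product is $X^\dagger=S^{-1}X^*S$. Note that
$\|u\|_S\leq\|u\|\leq\sqrt\kappa\|u\|_S$, that the two operator norms differ by at
most a factor $\sqrt\kappa$, and that $\err(Z)=\|I-ZZ^*S\|_S$.

\begin{definition}\label{def:ply}
A family of closed cubes, possibly of side zero, has \emph{ply} at most $s$ if no
point of $\R^d$ belongs to more than $s$ of them. A matrix has ply at most $s$ if
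its $j$th column is supported in the $j$th cube of such a family, for every $j$.
A \emph{representation} of ply at most $s$ is a sum $\sum_jg_jh_j^*$ in which
both $g_j$ and $h_j$ are supported in the $j$th cube of such a family.
\end{definition}

The term is borrowed from~\cite{MTTV}. A matrix of ply $s$ has at most $s$
nonzero entries per row. We assume throughout that $S$ is given by a
representation
\begin{equation}\label{eq:rep}
 S=\sum_jg_jh_j^*
\end{equation}
of ply at most $\nu$, and that each unit cell contains at most $\nu$ centers.
Without loss of generality the cubes in~\eqref{eq:rep} have side at most $D$.

A matrix of range $1$ with at most $\nu$ centers per unit cell has a
representation of ply $3^d\nu$, with the coordinate vectors as $h_j$. An
exponentially decaying matrix can be truncated, with relative error
$\varepsilon$, to a range proportional to $\log(n\kappa/\varepsilon)$. A
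hierarchical matrix~\cite{Hack} of block rank $k$ on the dyadic partition, with
the standard strong admissibility condition, has a representation of ply
$O(\nu+k\log D)$.

\begin{lemma}\label{lem:count}
In a family of ply $s$, at most $s(M+2)^d$ cubes of side greater than $R$ meet a
given cube $Q$ of side $MR$.
\end{lemma}
\begin{proof}
Each of them contains a cube of side $R$ within the closure of $Q[R]$. Compare
volumes.
\end{proof}

We call a vector $v$ \emph{neutral} at scale $R$ if $h_j^*v=0$ for all terms
of~\eqref{eq:rep} whose cubes have side greater than $R$. In that case $Sv$ is
supported within distance $R$ of the support of $v$. A neutral vector is also
neutral at all larger scales, and all vectors are neutral if $R\geq D$.

\begin{lemma}\label{lem:color}
Let $t\geq1$ be an integer. For each cell $b$ of side $R$, let $\Pi_b$ be the
$S$-orthogonal projection onto a space of vectors that are neutral at scale $R$
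and supported in $b[tR]$. Then
$\sum_b\|\Pi_bu\|_S^2\leq(2t+2)^d\|u\|_S^2$ for all $u$.
\end{lemma}
\begin{proof}
Color the cell $R(k+[0,1)^d)$ by $k$ modulo $2t+2$. For distinct cells of one
color, points of the enlarged cubes are more than $R$ apart. The corresponding
spaces are therefore $S$-orthogonal.
\end{proof}

\section{Localizable matrices}\label{sec:loc}
For a cell $b$ of side $R$, let $P_b$ be the $S$-orthogonal projection onto the
vectors supported in $b[R]$. The following condition says that the additive
Schwarz method~\cite{TW} on these patches works at every scale, apart from $s$
exceptional directions per cell.

\begin{definition}
Let $s,\theta\geq1$. The matrix $S$ is \emph{$(s,\theta)$-localizable} if the
following holds for all integers $R,M\geq1$ and every cube $Q$ that is a union of
$M^d$ cells of side $R$. The space of vectors supported in $Q$ has a subspace of
codimension at most $sM^d$ on which
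\begin{equation}\label{eq:schwarz}
 \|u\|_S^2\leq\theta\sum_b\|P_bu\|_S^2,
\end{equation}
where the sum runs over the cells of side $R$.
\end{definition}

\begin{theorem}\label{thm:suff}
\begin{enumerate}
\item[(i)] If a matrix $F$ of ply $s$ satisfies~\eqref{eq:crude}, then $S$ is
$(5^d(s+\nu),\theta)$-localizable.
\item[(ii)] Assume that $S=EE^*$ with $E$ of ply at most $\nu$, and that some
matrix $X$ with a representation of ply $s$ satisfies $\|I-XS\|_S\leq1/2$. Then
$S$ is $(O(s+\nu),9)$-localizable.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $R$ and $Q$, and let $u$ be supported in $Q$. Linear conditions on $u$ are
counted by Lemma~\ref{lem:count}.

Case (i): We require that $u$ is neutral, which takes at most $\nu(M+2)^d$
conditions. Then $Su$ is supported in $Q[R]$. With at most $s(M+4)^d$ further
conditions, $f^*Su=0$ for all columns $f$ of $F$ whose cubes have side greater
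than $R$. Each remaining column is supported in some $b[R]$. Partition these
columns accordingly into matrices $F_b$. Since $\|F_bF_b^*S\|_S\leq\theta$ and
$F_b^*Su=F_b^*SP_bu$,
\[
 \|u\|_S^2\leq\|F^*Su\|^2=\sum_b\|F_b^*SP_bu\|^2\leq\theta\sum_b\|P_bu\|_S^2.
\]

Case (ii): Write $X=\sum_jy_jz_j^*$. Call a column of $E$ or a term of $X$ long
if its cube has side greater than $R/2$. Partition the other columns of $E$ into
matrices $E_b$ supported in $b[R/2]$. We require that $u$ is orthogonal to the
long columns of $E$, and that $z_j^*E_bE_b^*u=0$ for all $b$ and all long terms
$j$. Only cells $b\subset Q[R]$ can have $E_b^*u\neq0$, so these are
$O((s+\nu)M^d)$ conditions. Now $u_b=XE_bE_b^*u$ is supported in $b[R]$ and
$\sum_bu_b=XSu$. From $\|S^{1/2}XS^{1/2}\|\leq3/2$ and $\|S^{-1/2}E_b\|\leq1$ we
get $\sum_b\|u_b\|_S^2\leq\frac94\sum_b\|E_b^*u\|^2=\frac94\|u\|_S^2$. Hence
\[
 \tfrac12\|u\|_S^2\leq|\langle u,XSu\rangle_S|
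 \leq\sum_b|\langle P_bu,u_b\rangle_S|
 \leq\tfrac32\|u\|_S\Big(\sum_b\|P_bu\|_S^2\Big)^{1/2}.\qedhere
\]
\end{proof}

The first assumption in (ii) holds, with $\nu$ suitably enlarged, when $S$ is a
sum of local positive semidefinite element matrices. The algorithm will work with
neutral vectors only. Let $P_b'$ be the $S$-orthogonal projection onto the
vectors that are supported in $b[R]$ and neutral at scale $R$.

\begin{lemma}\label{lem:neutral}
If $S$ is $(s,\theta)$-localizable, then for $R,M,Q$ as above,
\begin{equation}\label{eq:schwarz2}
 \|u\|_S^2\leq\theta\sum_b\|P_b'u\|_S^2
\end{equation}
holds on a subspace of codimension $O((s+\nu)M^d)$ of the vectors supported
in~$Q$.
\end{lemma}
\begin{proof}
In addition to~\eqref{eq:schwarz}, require that $u$ is neutral. Then
$P_bu=P_b'u=0$ unless $b\subset Q[2R]$. For each of these $(M+4)^d$ cells,
require that $(P_b-P_b')u=0$. By Lemma~\ref{lem:count}, $P_b-P_b'$ has rank at
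most $5^d\nu$.
\end{proof}

\section{Multilevel inverse factorization}\label{sec:alg}
Given $\theta\geq1$ and $0<\varepsilon<1$, set
\begin{equation}\label{eq:par}
 K=8^{d+2}\theta n\kappa D/\varepsilon,\qquad
 m=\lceil8^{d+4}\theta\ln K\rceil,\qquad \tau=K^{-4}.
\end{equation}
Let $p$ be the Taylor polynomial of degree $m$ of $\sqrt{2-x}$ at $0$, and let
\[
 q(x)=x\,p(x)^2\sum_{i=0}^{m-1}(1-x)^{2i}.
\]
On $[0,1]$ we have $|p(x)-\sqrt{2-x}|\leq2^{-m}$. Since
$x(2-x)\sum_{i<m}(1-x)^{2i}=1-(1-x)^{2m}$, it follows that
\begin{equation}\label{eq:q}
 |q(x)-1+(1-x)^{2m}|\leq4\cdot2^{-m}\leq K^{-2},\qquad 0\leq x\leq1.
\end{equation}

The method is given by Algorithm~\ref{alg:main}. There, $\Omega_Q$ is the
Euclidean orthogonal projection onto the vectors that are supported in $Q$ and
neutral at the current scale $R$. The matrices $\tG$ and $A$ are never formed.
The matrix $\tG$ represents the error that remains, and $A$ combines the current
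factor with local solves on the range of $\tG$. The Gram--Schmidt process on
line~\ref{l:gs} repeatedly selects the column with the largest residual, and
stops when all residuals have norm at most $\tau$.

\begin{algorithm}[ht]
\caption{Multilevel inverse factorization}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{multilevel-inv-fact}{$S,\kappa,\theta,\varepsilon$}
\State $R=1$, $Z=$ empty matrix, $U_b=V_b=I_b$ for all unit cells $b$
\Loop
\State $\tG=\sum_bU_bV_b^*$ \Comment{$b$ and $c$ run over the cells of side $R$}
\State $X_b=\Omega_{b[3R]}\,\mathrm{span}\{\text{columns of }U_c:c\subset b[2R]\}$
\State $\Phi_b=$ an $S$-orthonormal basis of $X_b$, \ $\Phi=[\Phi_b]_b$
\State $\Psi=[\,Z/2,\ (2\cdot8^d)^{-1/2}\Phi\,]$, \ $A=\Psi\Psi^*S$
\State Assign each nonzero column of $\Psi$ to a cell meeting its support, giving $\Psi_b$
\State $\Xi_b=[\,p(A)(I-A)^i\Psi_b\,]_{i=0}^{m-1}$
\State $U^{(b)}=[U_c]_{c\subset b[16mR]}$, \ $C_b=([V_c]_{c\subset b[16mR]})^*\,\Xi_b$
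\State Compute a semidefinite Cholesky factorization $C_bC_b^*=\Lambda_b\Lambda_b^*$
\State Append $Y_b=\Omega_{b[16mR]}U^{(b)}\Lambda_b$ to $Z$, for all $b$
\If{$R\geq D$} \Return $Z$ \EndIf
\For{each cell $b$ of side $33mR$}
\State $B_b=\tG(I-A)^mI_b$
\State $U_b=$ orthonormal basis from pivoted Gram--Schmidt on $B_b$, tolerance $\tau$\label{l:gs}
\State $V_b=I_bB_b^*U_b$
\EndFor
\State $R=33mR$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

We count exact arithmetic operations, square roots, and comparisons.

\begin{theorem}\label{thm:main}
For every $S$ as in Section~\ref{sec:rep}, Algorithm~\ref{alg:main} returns a
matrix $Z$ with $\err(Z)\leq\varepsilon$ and $O(nm^{d+1})$ columns. If $S$ is
$(s,\theta)$-localizable, then $Z$ has ply $O((s+\nu)m^{3d+2})$ and the algorithm
takes $n(s+\nu)^2m^{O(d)}$ operations.
\end{theorem}

Together with Theorem~\ref{thm:suff} this gives the result announced in the
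introduction. In particular, if $\err(F)\leq1/2$, then $\sqrt2F$
satisfies~\eqref{eq:crude} with $\theta=3$, and we obtain the following.

\begin{corollary}\label{cor:opt}
Let $s$ be the smallest ply of any matrix $F$ with $\err(F)\leq1/2$. With
$\theta=9$, Algorithm~\ref{alg:main} computes a factor of accuracy $\varepsilon$
and ply $O((s+\nu)\log^{3d+2}(n\kappa D/\varepsilon))$ in
$n(s+\nu)^2\log^{O(d)}(n\kappa D/\varepsilon)$ operations. If $S=EE^*$ with $E$
of ply at most $\nu$, the same holds with $s$ the smallest ply of a
representation of any $X$ with $\|I-XS\|_S\leq1/2$.
\end{corollary}

We number the passes through the loop by $l=0,\dots,L$, so that $R_l=(33m)^l$ and
$L+1\leq\min(D,m)$. Let $Z_l$ be the factor at the start of pass $l$, let
$Z_{L+1}$ be the output, and let $\tG_l$ and $A_l$ be the matrices of pass $l$.
For the analysis we also introduce the untruncated products
\begin{equation}
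 G_0=I,\qquad G_{l+1}=G_l(I-A_l)^m.
\end{equation}
The subscript $l$ is dropped within a pass.

\subsection{Supports and accuracy}
\begin{lemma}\label{lem:supp}
In every pass the following statements hold at the current scale $R$.
\begin{enumerate}
\item[(i)] $U_b$ is supported in $b[R]$ and $V_b$ in $b$.
\item[(ii)] $G$ and $G^\dagger$ have range $R$ and map neutral vectors to neutral
vectors.
\item[(iii)] The columns of $\Psi$ are neutral and have supports of diameter at
most $7R$. The matrix $A$ has range $8R$.
\item[(iv)] The columns of $G\Xi_b$ are neutral and supported in $b[16mR]$, and
$Y_bY_b^*=W_bW_b^*$ with $W_b=\Omega_{b[16mR]}\tG\Xi_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the pass. Statements (i) and (ii) are clear in the first
pass. The columns of $\Phi_b$ are neutral and supported in $b[3R]$. Those of $Z$
were made neutral at smaller scales, and their supports have diameter at most
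$(32m+1)R/(33m)$. This gives (iii), since $A=\Psi(S\Psi)^*$.

All vectors in the image of $A$ are neutral, and $\Psi_b$ is supported in
$b[7R]$. Thus $\Xi_b$ is neutral and supported in $b[(16m-1)R]$. It follows that
$\tG\Xi_b=U^{(b)}C_b$, and (iv) follows from (ii).

Since $A^\dagger=A$, the next $G$ and $G^\dagger$ are $G(I-A)^m$ and
$(I-A)^mG^\dagger$. They have range $(8m+1)R\leq33mR$. They are products of
factors $I-A_k$, each of which changes a vector only by a neutral vector.
Finally, $B_b$ is supported in $b[(8m+1)R]$, which gives (i) for the next pass.
\end{proof}

\begin{lemma}\label{lem:err}
In every pass the eigenvalues of $A$ lie in $[0,1]$, $\|G\|_S\leq1$, and
$\tG-G$ is at most $K^{-3}$ in both operator norms. For $0\leq l\leq L+1$,
\begin{equation}\label{eq:inv}
 \|I-G_lG_l^\dagger-Z_lZ_l^*S\|_S\leq5lK^{-2}\leq K^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $l$, and~\eqref{eq:inv} is trivial for $l=0$. Let $T=ZZ^*S$
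and let $\Pi_b=\Phi_b\Phi_b^*S$ be the $S$-orthogonal projection onto $X_b$. Then
\begin{equation}\label{eq:A}
 A=\frac14T+\frac1{2\cdot8^d}\sum_b\Pi_b.
\end{equation}
The earlier factors $I-A_k$ are contractions in $\|\cdot\|_S$, so
$\|G\|_S\leq1$, and~\eqref{eq:inv} gives $\|T\|_S\leq2$. By
Lemma~\ref{lem:color} the eigenvalues of $A$ lie in $[0,1]$.

Each truncation on line~\ref{l:gs} changes $\tG(I-A)^m$ by at most $\sqrt n\tau$
in the Frobenius norm. These changes are later multiplied only by contractions.
Hence $\|\tG_l-G_l\|_S\leq l\sqrt{n\kappa}\,\tau$ and
$\|\tG_l-G_l\|\leq l\kappa\sqrt n\,\tau\leq K^{-3}$.

Let $\Xi=[\Xi_b]_b$ and $W=[W_b]_b$. We have $\Xi\Xi^*S=q(A)$. Thus
$\Xi\Xi^*\preceq2S^{-1}$, so that $\|\Xi\|_F\leq\sqrt{2n\kappa}\leq K$ and
$\|S^{1/2}G\Xi\|\leq\sqrt2$. By Lemma~\ref{lem:supp}(iv),
$W_b-G\Xi_b=\Omega_{b[16mR]}(\tG-G)\Xi_b$, and so $\|W-G\Xi\|_F\leq K^{-2}$.
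Consequently
\[
 \|WW^*S-Gq(A)G^\dagger\|_S\leq(2\sqrt2+K^{-2})K^{-2}\leq4K^{-2}.
\]
By~\eqref{eq:q}, $Gq(A)G^\dagger$ is within $K^{-2}$ of
$G_lG_l^\dagger-G_{l+1}G_{l+1}^\dagger$. Since
$Z_{l+1}Z_{l+1}^*=Z_lZ_l^*+WW^*$, this proves~\eqref{eq:inv} for $l+1$.
\end{proof}

The algorithm cannot afford to compute the projections $P_b'$. The next lemma
shows that $A$ is as good as their sum, up to a constant that does not grow from
one pass to the next.

\begin{lemma}\label{lem:contract}
Let $\gamma=1/(48\cdot8^d\theta)$. If $u$ satisfies~\eqref{eq:schwarz2} at the
current scale, then $\|(I-A)u\|_S^2\leq(1-\gamma)\|u\|_S^2$.
\end{lemma}
\begin{proof}
Fix a cell $b$ and let $v=P_b'u$. By Lemma~\ref{lem:supp}, $G^\dagger v$ is
supported in $b[2R]$, and $GG^\dagger v$ is neutral and supported in $b[3R]$.
Therefore $y=\Omega_{b[3R]}\tG G^\dagger v$ belongs to $X_b$, and
\[
 \|y-GG^\dagger v\|_S\leq\|(\tG-G)G^\dagger v\|\leq K^{-3}\sqrt\kappa\,\|v\|_S
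 \leq K^{-2}\|v\|_S.
\]
Together with~\eqref{eq:inv} this gives a splitting
\[
 v=Tv+y+e,\qquad\|y\|_S\leq2\|v\|_S,\qquad\|e\|_S\leq2K^{-1}\|v\|_S.
\]
Take the inner product with $u$. Using $\langle u,v\rangle_S=\|v\|_S^2$,
$\langle u,Tv\rangle_S=\langle P_b'Tu,v\rangle_S$, and
$\langle u,y\rangle_S=\langle\Pi_bu,y\rangle_S$, we obtain
\[
 \|P_b'u\|_S\leq\|P_b'Tu\|_S+2\|\Pi_bu\|_S+2K^{-1}\|u\|_S.
\]
We square this and sum over the at most $3^dn$ cells with $P_b'\neq0$. By
Lemma~\ref{lem:color},
$\sum_b\|P_b'Tu\|_S^2\leq4^d\|Tu\|_S^2\leq2\cdot4^d\langle u,Tu\rangle_S$. In
view of~\eqref{eq:A},
\[
 \sum_b\|P_b'u\|_S^2\leq24\cdot8^d\langle u,Au\rangle_S+12\cdot3^dnK^{-2}\|u\|_S^2.
\]
The last coefficient is at most $1/(2\theta)$, so~\eqref{eq:schwarz2} gives
$\langle u,Au\rangle_S\geq\gamma\|u\|_S^2$. Since the eigenvalues of $A$ lie in
$[0,1]$, we have $\|(I-A)u\|_S^2\leq\langle u,(I-A)u\rangle_S$, and the claim
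follows.
\end{proof}

By~\eqref{eq:par},
\begin{equation}\label{eq:small}
 (1-\gamma)^{m/2}\leq K^{-9}.
\end{equation}

\subsection{Ranks and cost}
\begin{lemma}\label{lem:rank}
If $S$ is $(s,\theta)$-localizable, then every $U_b$ has at most
$r=O((s+\nu)m^{d+1})$ columns.
\end{lemma}
\begin{proof}
In the first pass there are at most $\nu$ columns. Consider line~\ref{l:gs} for a
cell $b$ of side $33mR$. The cube $Q=b[8mR]$ is a union of $(49m)^d$ cells of
side $R$. Let $\mathcal N$ be the subspace that Lemma~\ref{lem:neutral} gives for
$Q$. If $v$ is supported in $b$, then $(I-A)^iv$ is supported in $Q$ for $i<m$.
The requirement
\[
 (I-A)^iv\in\mathcal N,\qquad i=0,\dots,m-1,
\]
therefore defines a subspace of codimension at most an integer
$k=O((s+\nu)m^{d+1})$, $k\geq1$. On this subspace Lemma~\ref{lem:contract}
applies $m$ times in succession, and $\|(I-A)^mv\|_S\leq K^{-9}\|v\|_S$. As
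$\|\tG\|_S\leq2$, the singular values of $B_b$ satisfy
\[
 \sigma_1\leq2\sqrt\kappa,\qquad\sigma_{k+1}\leq2\sqrt\kappa K^{-9}.
\]
Suppose that the Gram--Schmidt process selects $2k$ columns. The volume that they
span is the product of the pivots, which exceeds $\tau^{2k}$. This volume is also
at most
$\sigma_1\cdots\sigma_{2k}\leq(\sigma_1\sigma_{k+1})^k\leq K^{-8k}=\tau^{2k}$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the last pass all vectors are neutral and one cell contains all centers, so
$P_b'=I$ for that cell. Thus~\eqref{eq:schwarz2} holds for every $u$, and
$\|G_{L+1}\|_S\leq K^{-9}$ by Lemma~\ref{lem:contract} and~\eqref{eq:small}.
By~\eqref{eq:inv}, $\err(Z)\leq2/K\leq\varepsilon$.

Within a pass, let $n_b$ be the number of centers in $b[100mR]$. Then
$\sum_bn_b=O(nm^d)$, and cells with $n_b=0$ are skipped. The matrix $U_c$ has at
most as many columns as there are centers in $c$. Hence $U^{(b)}$ and $Y_b$ have
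$k_b\leq n_b$ columns, and $Z$ and $\Psi$ have $O(nm^{d+1})$ columns.

Assume now that $S$ is $(s,\theta)$-localizable. Then $k_b=O(rm^d)$ by
Lemma~\ref{lem:rank}. The columns of $Y_b$ are supported in $b[16mR]$, and a
point lies in the closures of $O(m^d)$ such cubes in each of at most $m$ passes.
So $Z$ has ply $w=O(rm^{2d+1})=O((s+\nu)m^{3d+2})$. The matrices $\Psi$ and
$S\Psi$ have ply $O(w)$ for the same reason.

It remains to count the work in one pass. We store $\Psi$ and $S\Psi$ by rows and
by columns. Cells and neighbors are found by sorting.
\begin{itemize}
\item Each projection $\Omega$ for a cell $b$ is an orthogonalization against the
restrictions of $O(\nu m^d)$ vectors $h_j$, by Lemma~\ref{lem:count}. Multiplying
one of the resulting neutral vectors by $S$ costs $O(n_b\nu)$. Thus $\Phi_b$ and
$S\Phi_b$ cost $O(n_bw^2)$.
\item For each column $v$ of $V_c$ we compute the row vectors
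$v^*p(A)(I-A)^i\Psi$, $i<m$, and $v^*(I-A)^m$. This takes $O(m)$ products of a
row vector supported in $c[16mR]$ with $\Psi$ or with $A=\Psi(S\Psi)^*$, each of
cost $O(n_cw)$. It gives all $C_b$, without forming $\Xi_b$. It also gives each
$B_b$ as a product of two matrices with inner dimension $O(rm^d)$.
\item The products $C_bC_b^*$ cost $O(w^2)$ for each of the $O(nm^{d+2})$ columns
of $\Xi$. The matrices $\Lambda_b$, $Y_b$, and $SY_b$ cost $O(n_bw^2)$, since
$k_b\leq n_b$ and $k_b=O(w)$.
\item After a QR factorization of the left factor of $B_b$, line~\ref{l:gs} is
carried out on a coefficient matrix with $O(rm^d)$ rows. Over all cells this
costs $O(nw^2)$.
\end{itemize}
Summing over cells and passes gives $nw^2m^{O(d)}=n(s+\nu)^2m^{O(d)}$ operations.
\end{proof}

\section{Square inverse factors}\label{sec:square}
A square factor is obtained when the shifts of $S$ are localizable as well. We
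approximate $S^{-1/2}$ and multiply it from the right by a unitary matrix. The
unitary matrix is built in the manner of the multiscale bases
of~\cite{TaW,HMSS}, with computed columns in place of polynomials.

\begin{theorem}\label{thm:square}
Assume that $S+tI$ is $(s,\theta)$-localizable for every $t\geq0$. Then an
$n\times n$ matrix $Z$ with $\|I-Z^*SZ\|\leq\varepsilon$ and ply
$O((s+\nu)m^{3d+5})$ can be computed in $n(s+\nu)^2m^{O(d)}$ operations.
\end{theorem}
\begin{proof}
Let $\varepsilon'=\varepsilon/(9\sqrt\kappa)$. We have
\[
 \lambda^{-1/2}=\frac2\pi\int_{-\infty}^\infty\frac{e^y\,dy}{\lambda+e^{2y}}
 =\frac{\lambda^{-1/2}}\pi\int_{-\infty}^\infty
 \operatorname{sech}\big(y-\tfrac12\ln\lambda\big)\,dy.
\]
By Poisson summation the trapezoidal rule with step $h\leq1$ has relative error
$O(e^{-\pi^2/h})$. Truncating it at $|y|=O(\log(\kappa/\varepsilon'))$, we obtain
$O(m^2)$ positive numbers $\omega_j,t_j$ such that $\sum_j\omega_j/(\lambda+t_j)$
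approximates $\lambda^{-1/2}$ on $[\kappa^{-1},1]$ with relative error
$\varepsilon'$.

Apply Algorithm~\ref{alg:main} to each $(S+t_jI)/(1+t_j)$, which has a
representation of ply $2\nu$. After rescaling we have factors $Z_j$ of accuracy
$\varepsilon'$ for $S+t_jI$. The matrix $\Gamma=[\sqrt{\omega_j}Z_j]_j$ has ply
$w'=O((s+\nu)m^{3d+4})$, and
\[
 (1-\varepsilon')^2S^{-1/2}\preceq\Gamma\Gamma^*\preceq(1+\varepsilon')^2S^{-1/2}.
\]
Hence $\|S^{1/2}\Gamma\Gamma^*-I\|\leq\varepsilon/3$, and $Z=\Gamma\Gamma^*U$
satisfies $\|I-Z^*SZ\|\leq\varepsilon$ for every unitary $U$.

To choose $U$, consider cells of side $R=1,2,4,\dots$, up to the first $R\geq D$.
For a unit cell $b$, let $\mathcal V_b$ consist of all vectors supported in $b$.
For $R\geq2$, let $\mathcal V_b$ be spanned by the restrictions to $b$ of the
columns of $\Gamma$ whose cubes have side greater than $R$. By
Lemma~\ref{lem:count}, $\dim\mathcal V_b\leq\max(\nu,3^dw')$. For $R\geq2$ the
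space $\mathcal V_b$ is contained in the sum of the spaces of the $2^d$ children
of $b$. Let $\mathcal W_b$ be its Euclidean orthogonal complement in that sum.
Orthonormal bases of all $\mathcal W_b$, and of $\mathcal V_b$ for the top cell,
together form a unitary matrix $U$.

A vector $u\in\mathcal W_b$ is supported in $b$ and orthogonal to all columns of
$\Gamma$ with cubes of side greater than $R$. Therefore $\Gamma\Gamma^*u$ is
supported in $b[R]$. Each cell contributes $O(w')$ columns and there are $O(m)$
levels, which gives the ply. On each level, the bases and the products
$\Gamma\Gamma^*u$ cost $O(nw'^2)$.
\end{proof}

\section{Matrices of finite range}\label{sec:range}
In this section $S$ has range $1$ and there are at most $\nu$ centers per unit
cell.

\subsection{Counting small eigenvalues}
\begin{theorem}\label{thm:weyl}
There is a constant $\theta_d$ such that $S+tI$ is $(s,\theta_d)$-localizable for
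all $t\geq0$ in each of the following cases.
\begin{enumerate}
\item[(i)] For all integers $R,M\geq1$ and every cube $Q$ that is a union of
$M^d$ cells of side $R$, the matrix $I_Q^*SI_Q$ has at most $sM^d$ eigenvalues
below $R^{-2}$.
\item[(ii)] $s=d\nu\kappa^{(d-1)/2}$, with no further assumption on $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\hat S=S+tI$, and let $P_b$ refer to $\hat S$. We first show
that~\eqref{eq:schwarz} holds for $\hat S$ whenever
$\|u\|_S^2\geq R^{-2}\|u\|^2$. The argument is the IMS localization
formula~\cite{Simon}.

For the cell $b=R(k+[0,1)^d)$ let
$\psi_b(i)=\prod_{a=1}^d(1-|\lfloor x_{i,a}\rfloor/R-k_a|)_+$. These functions
sum to one, are constant on unit cells, and $\psi_b$ is supported in $b[R]$. Let
$\chi(i)$ be the Euclidean unit vector with components $\psi_b(i)/2$ and one
further component $(1-\sum_b\psi_b(i)^2/4)^{1/2}$. If $|x_i-x_j|\leq1$, then
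$\|\chi(i)-\chi(j)\|=O(1/R)$. Regard the components $\chi_a$ as diagonal
matrices. Then $\sum_a\chi_a\hat S\chi_a-\hat S$ has the entries
$-\frac12S_{ij}\|\chi(i)-\chi(j)\|^2$. Partitioned by unit cells, it has at most
$3^d$ nonzero blocks in each block row, each of norm $O(R^{-2})$. Hence
\[
 \sum_b\|\psi_bu\|_{\hat S}^2\leq4\|u\|_{\hat S}^2+O(R^{-2})\|u\|^2
 \leq\theta_d\|u\|_{\hat S}^2.
\]
The Cauchy--Schwarz inequality, applied to
$\|u\|_{\hat S}^2=\sum_b\langle P_bu,\psi_bu\rangle_{\hat S}$, now
gives~\eqref{eq:schwarz}.

In case (i) we take the span of the eigenvectors of $I_Q^*SI_Q$ with eigenvalues
at least $R^{-2}$. In case (ii) no conditions are needed if $R\geq\sqrt\kappa$.
For smaller $R$ we require that $u$ vanishes on the unit cells along the $d$
lower faces of each cell of side $R$ in $Q$. These are at most $d\nu R^{d-1}M^d$
conditions. The restrictions $u_b$ of $u$ to the cells are then
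$\hat S$-orthogonal, and $\|u_b\|_{\hat S}\leq\|P_bu\|_{\hat S}$. This
gives~\eqref{eq:schwarz} with constant one.
\end{proof}

By Theorem~\ref{thm:square}, a matrix satisfying (i) with $s,\nu=O(1)$ has a
square inverse factor with $nm^{O(d)}$ nonzero entries, and it can be computed in
$nm^{O(d)}$ operations.

As an example, place $\nu$ indices at each point of a box in $\mathbb Z^d$, let
$\mathcal L$ be the graph Laplacian of the box, and assume that
$\beta\,\mathcal L\otimes I_\nu\preceq S\preceq I$ with $\beta>0$. A path with
$J$ vertices has the Laplacian eigenvalues $4\sin^2(\pi j/2J)\geq4j^2/J^2$,
$0\leq j<J$. Comparison with the Laplacian of the part of the box in $Q$ gives
(i) with $s=\nu(1+\beta^{-1/2})^d$. This class allows an arbitrary bounded
semidefinite term of range $1$ to be added to the Laplacian, so $S$ need not be
diagonally dominant or spectrally equivalent to $\mathcal L\otimes I_\nu$.

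\subsection{The worst case}
By Theorems~\ref{thm:square} and~\ref{thm:weyl}(ii), every $S$ of range $1$ has a
square inverse factor with $O(n\nu\kappa^{(d-1)/2}m^{3d+5})$ nonzero entries. The
number of entries per row is governed by the surface of a cube whose side is the
decay length, rather than by its volume. This is what nested
dissection~\cite{George} leads one to expect. We now show that no choice of
inverse factor does better in general, whatever its shape or sparsity pattern.

\begin{theorem}\label{thm:lower}
Let $d\geq2$. There are constants $c_d,C_d>0$ with the following property. For
every even $R\geq2$ and every multiple $n$ of $2dR^d$, there is a real
$n\times n$ matrix $S$ of range $1$, with distinct centers in $\mathbb Z^d$ and
$\kappa=C_dR^2$, such that every $Z$ with $\err(Z)\leq1/2$ has at least
$c_d\,n\kappa^{(d-1)/2}$ nonzero entries.
\end{theorem}

We use two known facts. By Kashin's theorem~\cite{Kashin}, there is a constant
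$0<c_0\leq1$ such that, for every even $R$, some subspace $X\subset\R^R$ of
dimension $R/2$ satisfies $\|y\|_1\geq c_0\sqrt R\|y\|$ for all $y\in X$. By the
parallel Givens reduction of~\cite{SK}, every real orthogonal matrix of order $R$
is a product of $2R$ orthogonal matrices that are block diagonal with blocks of
order at most two. The next lemma is also known, see~\cite{IS}.

\begin{lemma}\label{lem:tensor}
Every $y$ in the complex span of $X^{\otimes(d-1)}$ satisfies
$\|y\|_1\geq(c_0\sqrt R)^{d-1}\|y\|$.
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_R$ be the slices of $y$ along one axis. Regard them as the rows
of a real matrix $Y$, whose columns then lie in $X$. For a standard Gaussian
vector $g$,
\[
 \sqrt{2/\pi}\sum_i\|y_i\|=\mathbb E\|Yg\|_1\geq c_0\sqrt R\;\mathbb E\|Yg\|
 \geq c_0\sqrt R\sqrt{2/\pi}\,\|y\|.
\]
The last step follows from the singular value decomposition of $Y$ and the
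concavity of the square root. Now use induction on the number of axes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $n=2dR^d$. For larger $n$ we take a direct sum of copies,
and apply the bound to the rows of $Z$ that belong to each copy.

The construction is a clock Hamiltonian in the sense of~\cite{KSV}. Let $J=2dR$,
and write a vector as $u=(u_0,\dots,u_{J-1})$, with each slice $u_t$ indexed by
$\{0,\dots,R-1\}^{d-1}$. Let $\mathcal O$ be an orthogonal matrix whose first
$R/2$ columns span $X$. Factoring $\mathcal O$ along one axis at a time, we write
$\mathcal O^{\otimes(d-1)}=\mathcal O_{2(d-1)R}\cdots\mathcal O_1$ with
orthogonal factors of range $1$. Set $\mathcal O_t=I$ for larger $t$. Let $P$ be
the coordinate projection onto $\{0,\dots,R/2-1\}^{d-1}$, and define the matrix
$B$ of range $1$ by
\[
 u^*Bu=\|(I-P)u_0\|^2+\sum_{t=1}^{J-1}\|u_t-\mathcal O_tu_{t-1}\|^2.
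\]
The substitution $u_t=\mathcal O_t\cdots\mathcal O_1v_t$ turns $B$ into a direct
sum of $R^{d-1}$ path Laplacians. Of these, $k=(R/2)^{d-1}$ are free and the
others are grounded at one end. Each has norm at most $4$, and its pseudoinverse
has trace at most $J^2$. Thus
\[
 \|B\|\leq4,\qquad\dim\ker B=k,\qquad\tr B^+\leq2^{d-1}kJ^2.
\]

For $u\in\ker B$ all slices have norm $\|u\|/\sqrt J$, and the last $2R$ slices
lie in the complex span of $X^{\otimes(d-1)}$. By Lemma~\ref{lem:tensor},
$\|u\|_1\geq2\alpha\sqrt n\|u\|$ with $\alpha=c_0^{d-1}/(2d)$. Suppose that
$f=u+e$ with $0\neq u\in\ker B$ and $\|e\|\leq\alpha\|u\|$, and that $f$ has $N$
nonzero entries. Since $u=-e$ outside the support of $f$, we have
$\|u\|_1\leq\sqrt N\|u\|+\alpha\sqrt n\|u\|$. Therefore
\begin{equation}\label{eq:dense}
 N\geq\alpha^2n.
\end{equation}

Let $\mu=\alpha^2/(3\cdot2^dJ^2)$, $S=(B+\mu I)/5$, and $\kappa=5/\mu$. If
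$\err(Z)\leq1/2$, then $F=Z/\sqrt5$ satisfies
\[
 \tfrac12(B+\mu I)^{-1}\preceq FF^*\preceq\tfrac32(B+\mu I)^{-1}.
\]
Split each column of $F$ as $f_j=u_j+e_j$ with $u_j\in\ker B$ and
$e_j\perp\ker B$. Taking traces on the two subspaces, we find
\[
 \sum_j\mu\|u_j\|^2\geq\frac k2,\qquad
 \sum_j\mu\alpha^{-2}\|e_j\|^2\leq\tfrac32\mu\alpha^{-2}\tr B^+\leq\frac k4.
\]
The columns with $\|e_j\|\leq\alpha\|u_j\|$ therefore contribute at least $k/4$
to the first sum. A single column contributes at most
$f_j^*(B+\mu I)f_j\leq3/2$. So at least $k/6$ columns satisfy~\eqref{eq:dense},
and $Z$ has at least $\alpha^2nk/6$ nonzero entries. Since $k$ is a constant
multiple of $\kappa^{(d-1)/2}$, the theorem follows.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Sparse inverse factors have long been used as preconditioners~\cite{BMT,KY}, with
patterns chosen in advance or by dropping small entries. For elliptic operators
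and their Green's functions, nearly linear factorizations with error bounds were
obtained by Owhadi~\cite{Owhadi} and by Sch\"afer, Sullivan, Katzfuss, and
Owhadi~\cite{SKO,SSO}. Those results use ellipticity and a suitable hierarchy of
test functions or points. Where they apply, their powers of the logarithm are
much smaller than ours. Hierarchical approximations of the inverse are known to
exist for many finite element and interpolation matrices~\cite{AFM,BH,FMP}. For
assembled positive definite matrices, Corollary~\ref{cor:opt} turns an existence
statement of that type into an algorithm with bounded cost and error. It makes no
assumption on intermediate quantities such as Schur complements.

Several ingredients have earlier sources. Building coarse spaces from the error
left by the current solver is the idea of adaptive multigrid~\cite{aSA}. Coarse
spaces from local eigenproblems are used in~\cite{AGJT,GenEO}, and
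in~\cite{HHLZ} for general matrices given as sums of semidefinite elements.
Localization was derived from a Schwarz iteration in~\cite{KoY}, and the volume
argument in Lemma~\ref{lem:rank} is familiar from greedy approximation~\c{}\cite{DPW}.
What we have not found in this literature is a guarantee relative to the best
localized factor of the given matrix.

The results have limitations. The analysis is in exact arithmetic, the constants
and the powers of $m$ are large, and we report no numerical experiments. The
optimality in Corollary~\ref{cor:opt} refers to the ply and not to the number of
nonzero entries. A factor with many long and thin columns can be sparse and still
have large ply, and our algorithm is not guaranteed to match it. We do not know
whether the assumption on the shifts in Theorem~\ref{thm:square} can be removed,
that is, whether every localizable matrix has a square inverse factor of nearly
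the same ply.

\end{document}
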